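# Sharp Refit Thresholds and Mixing-Free Inference for Orthogonalized VARX Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan et al. (2026) prove that rolling-window double machine learning (DML) estimates of the lag coefficients in a partially linear VARX are asymptotically normal. Their learners are trained right up to each test block, and their theorem assumes that the learner errors are nevertheless asymptotically uncorrelated with the lags. We determine when this is true and how to do without it. Let $N$ be the window length, $\ell$ the refit interval, $p$ the lag order and $\delta=o(N^{-1/4})$ the learner error. First, for processes that forget their past at a polynomial rate, the original $z$-statistic is valid for all learners if and only if $N\delta^2/\ell\to0$. The window may be any $o(T)$, instead of $O(T^{2/3})$. Second, for exogenous confounders, a correction computed from the same residuals is valid for all learners as soon as $\ell>p$. It needs no buffer, no stability of the learner, and no mixing or stationarity of the confounders, and it covers unit roots. Third, the condition $\ell>p$, the exponent $1/4$ and the variance of the correction are optimal.

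## 1 Introduction

Testing which lags of one time series drive another requires adjusting for confounders, whose effects are often nonlinear. DML lets a flexible learner make the adjustment. With independent data, sample splitting prevents the learner's errors from being correlated with the treatment. In a vector autoregression the treatments are lagged outcomes, so the treatments at the start of a test block are the last outcomes of the training sample.

Tan et al. (2026) apply DML to this model in rolling windows, with no buffer between training and test data. Their Theorem 1, which we call *the original theorem*, gives normal $z$-statistics. It deals with the overlap through a condition (N2), which says that the resulting correlation is negligible and which they leave unverified.

A small example shows that accuracy of the learner does not imply (N2). Let $Y_t$ be Gaussian white noise, fit one lag, and refit at every step. Suppose the treatment fit is exactly right, while the outcome fit is $\delta Y_{t-1}$ instead of $0$. The DML estimate is then the least squares estimate minus $\delta$. With $\delta=N^{-1/3}$, the usual rate conditions hold and the $z$-statistic diverges like $N^{1/6}$. We call this effect *leakage*.

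This paper makes four contributions.

1. We find the **exact refit threshold for the original statistic**. Theorem 1 contains the original theorem, bounds the leakage of every learner, and allows longer windows and fewer moments. Corollary 2 turns the bound into a necessary and sufficient condition.
2. We introduce a **restart correction** that removes leakage when the confounders are exogenous, whatever their serial dependence (Theorem 3). It requires only $\ell>p$. The experiments of Tan et al. use $(\ell,p)=(20,5)$ and $(21,10)$.
3. We give an **explicit learner** for which the corrected statistic is valid along every bounded exogenous confounder path, under smoothness conditions and with no high-level assumption on the fits (Corollary 4).
4. We prove **matching lower bounds** for the refit interval, the variance and the learner accuracy. We also show that if (N2) is simply deleted from the original assumptions, no estimator is $\sqrt N$-consistent (Theorem 5).

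| | Original theorem | Corollary 2 | Theorem 3 |
|---|---|---|---|
| Estimator | DML | DML | restarted |
| Decorrelation (N2) | assumed | proved | not needed |
| Learner error | product rate | $o(N^{-1/4})$ | $o(N^{-1/4})$ |
| Refit interval | implicit in (N2) | $\ell\gg N\delta^2$, sharp | $\ell>p$, sharp |
| Window, Lipschitz drift | $O(T^{2/3})$ | $o(T)$ | $o(T^{4/5})$ |
| Memory of the lags | short | short, with forgetting | unrestricted |
| Feedback to confounders | allowed | allowed | restricted |
| Conditional heteroskedasticity | no | no | allowed |

## 2 Related Work

**DML with buffers.** Semenova et al. (2023), Ballinari and Wehrli (2024) and Yu et al. (2026) separate a fixed number of folds by buffers and rely on weak dependence. The closest result to our Theorem 1 is that of Quaini (2026), who allows refitting at every date, with a growing gap, for stationary and geometrically $\beta$-mixing data. Our Lemma A.3 splits a sum into residue classes, as his proof does. We treat the case of no gap, where the number of refits is decisive, and we prove a converse.

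**DML without buffers.** Lunde (2019) justifies a single split of a weakly dependent series. Ciganovic et al. (2026) use a fixed number of adjacent folds and assume that the conditional bias is negligible. Wieck-Sosa et al. (2025) assume that regression errors have mean zero given the learner's inputs. Shi and Shah (2026) avoid splitting for stable learners under weak dependence. Our results ask only that the learner be accurate and trained on the past.

**Innovations as instruments.** Lag augmentation yields normal limits under unit roots (Toda and Yamamoto, 1995; Montiel Olea and Plagborg-Møller, 2021). Dufour and Wang (2024) use estimated innovations as instruments, and Dettaa and Wang (2024) extend this to sparse high-dimensional VARs. Our correction builds on that idea. It differs in using only innovations that arrived after the last refit, which protects against arbitrary learners and turns out to be efficient.

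**Tools.** The error decomposition in the proof of Theorem 1 is that of Tan et al. Lemma A.1 is a version of an argument of Lai and Wei (1982). Corollary 4 uses the forecaster of Vovk (2001) and Azoury and Warmuth (2001), interleaved as in Weinberger and Ordentlich (2002). Theorem 5(c) is an autoregressive analogue of the lower bounds of Balakrishnan et al. (2023).

## 3 Methodology

### 3.1 The Model

We observe outcomes $Y_t\in\mathbb R^n$ and confounders $W_t\in\mathbb R^d$ for $t\le T$, adapted to a filtration $(\mathcal F_t)_{t\ge0}$. Let $X_t$ stack $Y_{t-1},\dots,Y_{t-p}$, and let $C_t$ stack $W_{t-1},\dots,W_{t-p}$. On a window $\mathcal W$ of $N$ consecutive times ending at $t_0$,

$$Y_t=\Theta_t^\top X_t+g_t(C_t)+\varepsilon_t, \tag{1}$$

where $\Theta_t\in\mathbb R^{np\times n}$ and the functions $g_t$ are deterministic. The dimensions $n,d,p$ are fixed, $N\to\infty$, and everything else may change with $T$. The drift is $w=\max_{s,t\in\mathcal W}\|\Theta_s-\Theta_t\|$. If $\Theta_t$ is a Lipschitz function of $t/T$, then $w=O(N/T)$.

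We write $\langle x_t\rangle=N^{-1}\sum_{t\in\mathcal W}x_t$ and $\|x\|_N=\langle|x_t|^2\rangle^{1/2}$. Matrix norms are Frobenius norms, and $e_r$ is the $r$-th unit vector. Maxima over $t$ run over $\mathcal W$. Positive constants $c,C$ do not depend on $t$ or $T$.

### 3.2 Orthogonalization

Time is cut into consecutive test blocks of length $\ell$, so the window contains about $K=N/\ell$ refits. Let $a_t\in\{1,\dots,\ell\}$ be the position of $t$ in its block. Call a sequence $h_t$ **admissible** if each $h_t$ is measurable with respect to $\mathcal F_{t-a_t}\vee\sigma(C_t)$.

The fitted values $\hat g_{X,t}$ and $\hat g_{Y,t}$ are always assumed admissible. This covers any function trained before the block and evaluated at $C_t$, with random seeds placed in $\mathcal F_0$. As in the original theorem, the function may depend on $t$.

Put $\tilde X_t=X_t-\hat g_{X,t}$ and $\tilde Y_t=Y_t-\hat g_{Y,t}$. By (1),

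$$\tilde Y_t=\Theta_t^\top\tilde X_t+\Delta_{g,t}+\varepsilon_t,\qquad \Delta_{g,t}:=g_t(C_t)-\hat g_{Y,t}+\Theta_t^\top\hat g_{X,t}. \tag{2}$$

The estimator, residuals and standard errors of Tan et al. are

$$\hat J=\langle\tilde X_t\tilde X_t^\top\rangle,\quad \hat\Theta=\hat J^{-1}\langle\tilde X_t\tilde Y_t^\top\rangle,\quad \hat e_t=\tilde Y_t-\hat\Theta^\top\tilde X_t,\quad \hat s_{ri}^2=\frac{\langle\hat e_{ti}^2\rangle[\hat J^{-1}]_{rr}}{N-np}.$$

Statistics are set to zero when undefined. In our limit theorems this has vanishing probability.

### 3.3 The Restart Correction

Let $\Phi(\Theta)$ be the companion matrix with top block row $\Theta^\top$, and let $\iota=(I_n,0,\dots,0)^\top\in\mathbb R^{np\times n}$. Suppose $\ell>p$.

1. **Segmentation.** Cut each block into deterministic segments with lengths between $p+1$ and a fixed $\bar m$, and intersect them with the window. This is always possible with $\bar m=2p+1$. If $\ell$ is fixed, use the blocks themselves. Let $m_t\le a_t$ be the position of $t$ in its segment.
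2. **Restart.** Set $\hat Z_t=0$ when $m_t=1$. Within each segment, run $\hat Z_{t+1}=\Phi(\hat\Theta)\hat Z_t+\iota\hat e_t$.
3. **Correction.** With $\hat\Gamma=\langle\hat Z_t\hat Z_t^\top\rangle$, compute

$$\check\Theta=\hat\Theta+\hat\Gamma^{-1}\langle\hat Z_t\hat e_t^\top\rangle,\qquad \check s_{ri}^2=N^{-1}\big\langle(e_r^\top\hat\Gamma^{-1}\hat Z_t)^2\,\hat e_{ti}^2\big\rangle .$$

No learner is refit, and the cost is $O(N)$.

The population version of $\hat Z_t$ is defined by $Z_t=0$ when $m_t=1$ and $Z_{t+1}=\Phi(\Theta_t)Z_t+\iota\varepsilon_t$ within a segment. It is the part of the lags produced by innovations in the current segment. The learner in use has seen none of them.

## 4 Theoretical Analysis

Say that a scalar sequence $f_t$ has **short memory** if $\operatorname{Var}(\sum_{t\in\mathcal I}b_tf_t)\le C|\mathcal I|$ for all $\mathcal I\subseteq\mathcal W$ and all deterministic $|b_t|\le1$. For matrices the definition applies entrywise. It holds whenever $\sum_{h\ge0}|\operatorname{Cov}(f_t,f_{t+h})|\le C$.

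### 4.1 The Original Statistic

For integrable data, define

$$V_t=X_t-\mathbb E[X_t\mid C_t],\quad \Delta_{X,t}=\hat g_{X,t}-\mathbb E[X_t\mid C_t],\quad \Delta_{Y,t}=\hat g_{Y,t}-\mathbb E[Y_t\mid C_t].$$

Then $\tilde X_t=V_t-\Delta_{X,t}$ and, under (M) below, $\Delta_{g,t}=\Theta_t^\top\Delta_{X,t}-\Delta_{Y,t}$. Put $J_t=\mathbb E[V_tV_t^\top]$ and $\bar J=\langle J_t\rangle$. The target, the statistic and the leakage are

$$\bar\Theta=\bar J^{-1}\langle J_t\Theta_t\rangle,\qquad z_{ri}=\frac{\hat\Theta_{ri}-\bar\Theta_{ri}}{\hat s_{ri}},\qquad \mathcal L=\sqrt N\,\langle V_t\Delta_{g,t}^\top\rangle .$$

**Assumption 1.** The following hold on the window, for a fixed $q>4$.

- **(M)** $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$, $\mathbb E[\varepsilon_t\varepsilon_t^\top\mid\mathcal F_{t-1}]\succeq cI$, $\mathbb E|\varepsilon_t|^q\le C$ and $\|\Theta_t\|\le C$.
- **(V)** $X_t$ and $Y_t$ are integrable, $\mathbb E|V_t|^q\le C$, $J_t\succeq cI$, and $V_tV_t^\top$ has short memory.
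- **(H)** $\mathbb E[\varepsilon_t\varepsilon_t^\top\mid\mathcal F_{t-1}]=\Sigma_t$ is deterministic, and $\max_{s,t}\|\Sigma_s-\Sigma_t\|\to0$.
- **(W)** $w\to0$.

To measure what a learner of age $j$ can know about $V_t$, set $\mathcal F_s=\mathcal F_0$ for $s<0$ and define

$$\gamma(j)^2=\max_t\mathbb E\big|\mathbb E[V_t\mid C_t,\mathcal F_{t-j}]\big|^2,\qquad \Lambda^2=\min_{b\in\{1,2,\dots\}}\Big\{N^{2/q}\,b\log(1+b)+\sum_{t\in\mathcal W}\gamma(a_t\wedge b)^2\Big\}.$$

The number $\Lambda$ depends only on the process and the refit schedule. Taking $b=1$ shows that $\Lambda=O(\sqrt N)$.

**Theorem 1 (Normality and leakage).** *Let Assumption 1 hold, and fix an entry $(r,i)$.*

*(a) Suppose that*

$$\|\Delta_X\|_N+\|\Delta_Y\|_N+\sqrt N\|\Delta_X\|_N\|\Delta_g\|_N+w\|\Delta_X\|_N\big(\Lambda+\sqrt N\|\Delta_X\|_N\big)\xrightarrow{p}0. \tag{3}$$

*If $\mathcal L\xrightarrow{p}0$, then $z_{ri}\xrightarrow{d}\mathcal N(0,1)$. If also $w=o(N^{-1/2})$, then $\bar\Theta$ may be replaced by any matrix within $o(N^{-1/2})$ of $\Theta_{t_0}$.*

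*(b) If $\Lambda\|\Delta_g\|_N\xrightarrow{p}0$, then $\mathcal L\xrightarrow{p}0$.*

*(c) If $K\to\infty$, then for every $\lambda\in\mathbb R$ there are admissible fits with $\Delta_X=0$ and $\|\Delta_Y\|_N=O_p(K^{-1/2})$ for which $z_{ri}\xrightarrow{d}\mathcal N(\lambda,1)$.*

Part (a) contains the original theorem. The hypotheses of that theorem imply Assumption 1 with $q=8$ and $w=O(N^{-1/2})$. Its rate condition (N1) says that the first three terms of (3) vanish, and the fourth then vanishes because $\Lambda=O(\sqrt N)$. Its condition (N2) consists of $\mathcal L\xrightarrow{p}0$ and $\sqrt N\langle\Delta_{X,t}\varepsilon_t^\top\rangle\xrightarrow{p}0$. Part (b) verifies the first requirement, and the proof of (a) shows that the second is automatic.

**Corollary 2 (Exact refit threshold).** *Let Assumption 1 hold, with $\gamma(j)\le Cj^{-\alpha}$ for some $\alpha>q/(2q-8)$. Let $0<\delta=o(N^{-1/4})$. Then $z_{ri}\xrightarrow{d}\mathcal N(0,1)$ for all admissible fits with $\|\Delta_X\|_N+\|\Delta_Y\|_N=O_p(\delta)$ if and only if*

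$$N\delta^2/\ell\to0 .$$

The threshold is the same for every process covered by the corollary. When $\ell$ is fixed, even parametric accuracy $\delta=N^{-1/2}$ does not guarantee validity. Under Lipschitz drift, the only restriction on the window is $N=o(T)$.

*Remark (Mixing).* Suppose $\mathcal F_t$ is generated by the observed past and independent seeds, and the data have $\beta$-mixing coefficients at most $\beta(j)$. Then $\gamma(j)\le C\beta(j-p)^{1/2-1/q}$ for $j>p$ (Appendix A.2). With eight moments, $\beta(j)=O(j^{-\kappa})$ for some $\kappa>8/3$ is enough.

**Proof idea.** Split $V_t$ into a part that the learner can predict and a remainder. The remainder contributes martingale noise. The predictable part is concentrated at the starts of the $K$ blocks, and an error of size $\delta$ can align with it to produce a bias of order $\delta\sqrt K$.

### 4.2 The Restarted Statistic

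Put $\Gamma_t=\mathbb E[Z_tZ_t^\top]$ and $\Gamma=\langle\Gamma_t\rangle$. The target is the weighted average $\Theta^\circ=\Gamma^{-1}\langle\Gamma_t\Theta_t\rangle$. The learners enter only through

$$\rho_t=\Delta_{g,t}+(\Theta_t-\Theta_{t_0})^\top\tilde X_t .$$

**Assumption 2.** Condition (M) holds, together with the following.

- **(E)** $C_t$ is $\mathcal F_{t-m_t}$-measurable.
- **(H′)** $\varepsilon_t\varepsilon_t^\top$ has short memory, and $\langle Z_tZ_t^\top\varepsilon_{ti}^2-\mathbb E[Z_tZ_t^\top\varepsilon_{ti}^2]\rangle\xrightarrow{p}0$ for each $i$.
- **(Q)** $w=o(N^{-1/4})$, $\|\rho\|_N=o_p(N^{-1/4})$, and $\|\tilde X\|_N=O_p(N^C)$ for some $C$.

Condition (E) holds for strictly exogenous confounders, since their whole path can be placed in $\mathcal F_0$. Condition (H′) involves only the innovations and the coefficients, and it follows from (H). If $\|\tilde X\|_N=O_p(1)$ or $w=0$, the requirement on $\rho$ reduces to $\|\Delta_g\|_N=o_p(N^{-1/4})$.

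**Theorem 3 (Normality without mixing).** *Let $\ell>p$ and let Assumption 2 hold. For every entry $(r,i)$,*

$$\frac{\check\Theta_{ri}-\Theta^\circ_{ri}}{\check s_{ri}}\xrightarrow{d}\mathcal N(0,1).$$

*If $w=o(N^{-1/2})$, then $\Theta^\circ$ may be replaced by $\Theta_{t_0}$.*

No part of (N2) or (V) is assumed. The confounders may be trending, deterministic or non-ergodic, and the autoregression need not be stable. The treatment learner need not be consistent. Non-collinearity of the residualized lags follows from the assumptions.

**Proof idea.** Under (E), both $\Delta_{g,t}$ and $\tilde X_t-Z_t$ are known before the segment starts. Their products with $Z_t$ are therefore finite sums of martingale differences, however the learner behaves. The pilot $\hat\Theta$ depends on the whole window, but only through finitely many numbers, and a self-normalized bound absorbs this dependence.

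The next result shows that no mixing assumption is hidden in (Q).

**Corollary 4 (An explicit learner).** *Fix $\ell>p$. Assume (M) and (H), with $\Theta_t$ and $\Sigma_t$ uniformly Lipschitz in $t/T$, and let $N=o(T^{4/5})$. Suppose that:*

- *the confounder path is $\mathcal F_0$-measurable with values in $[0,1]^d$, and is otherwise arbitrary;*
- *the coordinates of $g_{t_0}$ lie in a fixed Hölder ball of smoothness $\nu>dp/2$, and $\max_t\|g_t-g_{t_0}\|_\infty=O(N/T)$;*
- *either $\max_t\mathbb E|X_t|^4\le C$, or $w=0$ and $\|X\|_N=O_p(N^C)$.*

*Then the ridge fits of Appendix A.4 are admissible and satisfy (Q). The conclusion of Theorem 3 holds, and $\Theta^\circ$ may be replaced by the plain average $\langle\Theta_t\rangle$.*

The second alternative allows unit roots. The plain average suits edge testing, because an entry that is zero throughout the window has target zero.

### 4.3 Optimality

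A **second stage** is any statistic computed from the residuals $(\tilde Y_t,\tilde X_t)_{t\in\mathcal W}$ and the confounders. Both $\hat\Theta$ and $\check\Theta$ are second stages. All models below have constant coefficients and i.i.d. Gaussian innovations, and the window starts after time $2p$.

**Theorem 5 (Lower bounds).** *Let $0<\delta\to0$.*

*(a) Refit interval. If $\ell\le p$, there are two stationary models without confounders, each with admissible fits satisfying $\|\Delta_X\|_N+\|\Delta_Y\|_N=O_p(\delta)$, whose coefficients differ by $\delta$ and whose residuals have the same law.*

*(b) Variance. Fix $\ell>p$, a stable $\Theta_0$ and an innovation covariance $\Sigma\succ0$. Let the window consist of whole blocks. For each $h$, the stationary VAR with coefficient $\Theta_h=\Theta_0+h/\sqrt N$ can be given admissible fits with $\|\Delta_X\|_N+\|\Delta_Y\|_N=O_p(N^{-1/2})$ so that the following holds. If $\hat\theta$ is a second stage and $\sqrt N(\hat\theta-\Theta_{h,ri})$ has the same limit law for every $h$, then that law is the convolution of*

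$$\mathcal N\big(0,\ \Sigma_{ii}[\Gamma^{-1}]_{rr}\big)$$

*with a probability measure, where $\Gamma$ is evaluated at $\Theta_0$. The estimator $\check\Theta_{ri}$ attains this normal law.*

*(c) Learner accuracy. No estimator based on the full data has error $o_p(\delta^2)$ in every sequence of models satisfying (M), (H), (E), $\|X\|_N=O_p(1)$ and $\|\Delta_g\|_N=O(\delta)$, with the fits equal to zero.*

*(d) Feedback. There are two models satisfying Assumption 1 and the moment and covariance conditions of the original theorem, with zero fits, $\Delta_X=0$ and $\|\Delta_Y\|_N=O_p(\delta)$, such that every estimator errs by at least $\delta/2$, with probability at least $1/4$, in one of them.*

Take $N^{-1/2}\ll\delta\ll N^{-1/4}$. Part (a) then shows that no second stage is $\sqrt N$-consistent for all learners when $\ell\le p$. Part (d) shows that (E) cannot simply be dropped from Theorem 3, nor (N2) from the original theorem, even if the estimator is changed. Part (c) shows that the exponent $1/4$ for $\rho$ in (Q) cannot be lowered.

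Theorem 1(c) and Theorem 5(a,b) are worst-case statements about learners known only through their accuracy. They do not claim that a particular tree ensemble leaks this much.

## 5 A Worked Example

The cost of restarting can be computed exactly. Fit $p\ge2$ lags to a scalar AR(1) with coefficient $|\theta|<1$ and unit innovation variance. Replace the coordinates of $Z_t$ by $Z_{t,k}-\theta Z_{t,k+1}$ for $k<p$, and keep $Z_{t,p}$. The new coordinates are uncorrelated, with average variances

$$v_k=1-\frac k\ell\quad(k<p),\qquad v_p=\frac1\ell\sum_{j=1}^{\ell-p}\frac{1-\theta^{2j}}{1-\theta^2}.$$

The asymptotic variance of $\check\Theta$ is therefore $1/v_1$ at lag 1, and $1/v_k+\theta^2/v_{k-1}$ at lag $k\ge2$. Letting $\ell\to\infty$ recovers least squares without confounders. For $\theta=0.6$, $p=5$ and $\ell=20$, the ratios of the two standard errors are:

| Lag | 1 | 2 | 3 | 4 | 5 |
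|---|---|---|---|---|---|
| Ratio | 1.03 | 1.05 | 1.08 | 1.11 | 1.16 |

With confounders present, the original estimator also uses variation in the lags caused by older confounders. When that estimator is valid, its advantage can be larger than this table suggests.

## 6 Conclusion

Rolling DML without a buffer has two sharp thresholds. For processes that forget their past, the original statistic is valid for every accurate learner exactly when $\ell\gg N\delta^2$. For exogenous confounders, valid $\sqrt N$-inference from the same residuals is possible exactly when $\ell>p$. The restart correction provides it without mixing assumptions, and it is efficient for fixed $\ell$ in Gaussian models.

## 7 Future Work

Three questions remain open here. The first is which forms of immediate feedback to the confounders still permit a correction at fixed $\ell$. The second is whether a local polynomial pilot extends Theorem 3 beyond $N=o(T^{4/5})$. The third is finite-sample performance, since this paper reports no simulations.

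## Appendix A: Full Proofs

**Roadmap.** Section A.1 gives two martingale lemmas shared by both estimators. Section A.2 treats the original statistic and Section A.3 the restarted one. Section A.4 constructs the learner, and Section A.5 proves the lower bounds.

We use three elementary facts throughout.

- A sequence that is $o_p(r_N)$ is $O_p(r_N')$ for some deterministic $r_N'=o(r_N)$.
- If $\max_t\mathbb E|x_t|^k\le C$, then $\max_t|x_t|=O_p(N^{1/k})$.
- Consequently, by conditional Jensen, variables with bounded $q$-th moments have conditional second moments whose maximum is $O_p(N^{2/q})$.

### A.1 Martingale tools

**Lemma A.1 (Self-normalized bound).** *Let $(\xi_k)$ be a finite, square-integrable, scalar martingale difference sequence for $(\mathcal G_k)$, with conditional variances $v_k$. Let $x_k\in\mathbb R^D$ be $\mathcal G_{k-1}$-measurable. For constants $\kappa,s,\lambda>0$, put*

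$$S=\sum_kx_k\xi_k,\qquad A=\lambda I+\sum_kx_kx_k^\top,\qquad \Omega=\Big\{\max_kv_k\le\kappa,\ \sum_k|x_k|^2\le s\Big\}.$$

*Then $\mathbb E[1_\Omega\,S^\top A^{-1}S]\le\kappa D\log(1+s/\lambda)$.*

*Proof.* Replace $x_k$ by $x_k1\{v_k\le\kappa,\ \sum_{j\le k}|x_j|^2\le s\}$. This preserves predictability, changes nothing on $\Omega$, and makes every term below integrable.

Let $S_k$ and $A_k$ be the partial sums, with $A_0=\lambda I$, and let $Q_k=S_k^\top A_k^{-1}S_k$. Since $A_k$ is predictable and $A_k\succeq A_{k-1}$,

$$\mathbb E[Q_k\mid\mathcal G_{k-1}]\le Q_{k-1}+\kappa\,x_k^\top A_k^{-1}x_k .$$

Moreover,

$$x_k^\top A_k^{-1}x_k=1-\frac{\det A_{k-1}}{\det A_k}\le\log\frac{\det A_k}{\det A_{k-1}}. \tag{A.1}$$

The logarithms telescope to at most $D\log(1+s/\lambda)$. ∎

**Lemma A.2 (Central limit theorem).** *Assume (M). Let $U_t\in\mathbb R^{np}$ be $\mathcal F_{t-1}$-measurable, with $\mathbb E|U_t|^q\le C$ and $G=\langle\mathbb EU_tU_t^\top\rangle\succeq cI$. Put $\omega=G^{-1}e_r$ and $v=\langle\mathbb E[(\omega^\top U_t)^2\varepsilon_{ti}^2]\rangle$. Then $c\le v\le C$. If*

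$$\big\langle U_tU_t^\top\varepsilon_{ti}^2-\mathbb E[U_tU_t^\top\varepsilon_{ti}^2]\big\rangle\xrightarrow{p}0, \tag{A.2}$$

*then $\sqrt{N/v}\,\langle\omega^\top U_t\varepsilon_{ti}\rangle\xrightarrow{d}\mathcal N(0,1)$. Condition (A.2) holds under (H) if $U_tU_t^\top$ has short memory.*

*Proof.* Hölder's inequality bounds $v$ above. Below, $v\ge c\,\omega^\top G\omega\ge c/\|G\|$.

McLeish (1974, Theorem 2.3) shows that the row sums of a martingale difference array tend to $\mathcal N(0,1)$ if the largest term tends to zero in $L^2$ and the sum of squares tends to one in probability. Apply this to $\xi_t/\sqrt{Nv}$, where $\xi_t=\omega^\top U_t\varepsilon_{ti}$. Since $\mathbb E|\xi_t|^{q/2}\le C$, we have $\mathbb E\max_t\xi_t^2\le CN^{4/q}=o(N)$. The condition on the sum of squares follows from (A.2).

Under (H), the left side of (A.2) equals

$$\langle U_tU_t^\top(\varepsilon_{ti}^2-\Sigma_{t,ii})\rangle+\langle\Sigma_{t,ii}(U_tU_t^\top-\mathbb EU_tU_t^\top)\rangle .$$

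The second average vanishes by short memory. Each entry of the first is an average of martingale differences $\zeta_t$ bounded in $L^k$, where $k=\min(2,q/4)>1$. It vanishes by the inequality $\mathbb E|\sum\zeta_t|^k\le2\sum\mathbb E|\zeta_t|^k$ of von Bahr and Esseen (1965). ∎

### A.2 Proofs of Theorem 1 and Corollary 2

**Lemma A.3 (Leakage bound).** *Assume (V). If $h_t$ is scalar and admissible, with $\|h\|_N=O_p(\delta)$ for a deterministic $\delta>0$, then $\sqrt N\langle V_th_t\rangle=O_p(\Lambda\delta)$.*

The lemma uses only the realized errors on the test blocks. It requires no moments of the learner.

*Proof.* Work with one coordinate of $V_t$, and take the minimizing $b$ in $\Lambda$. Put

$$\mathcal A_t=\sigma(C_t)\vee\mathcal F_{t-(a_t\wedge b)},\qquad \pi_t=\mathbb E[V_t\mid\mathcal A_t],\qquad \xi_t=V_t-\pi_t .$$

*Step 1: the predictable part.* By Cauchy–Schwarz, $\sqrt N|\langle\pi_th_t\rangle|\le\|h\|_N(\sum_t\pi_t^2)^{1/2}$. This is $O_p(\Lambda\delta)$, because $\mathbb E\sum_t\pi_t^2\le\sum_t\gamma(a_t\wedge b)^2\le\Lambda^2$.

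*Step 2: the remainder.* The variable $h_t$ is $\mathcal A_t$-measurable, $\xi_t$ is $\mathcal F_{t-1}$-measurable, and $\mathcal A_t\subseteq\mathcal F_{t-1}\subseteq\mathcal A_{t+b}$. Along each residue class modulo $b$, the $\xi_t$ are therefore martingale differences with predictable weights $h_t$.

Fix $M$, and put $\kappa=MN^{2/q}$ and $s=MN\delta^2$. The event

$$\Omega=\Big\{\max_t\mathbb E[\xi_t^2\mid\mathcal A_t]\le\kappa,\ \sum_th_t^2\le s\Big\}$$

has probability arbitrarily close to one when $M$ is large. For class $j$, let $S_j=\sum_{t\equiv j}h_t\xi_t$ and $A_j=s/b+\sum_{t\equiv j}h_t^2$. On $\Omega$ we have $\sum_jA_j\le2s$, so $(\sum_jS_j)^2\le2s\sum_jS_j^2/A_j$. Lemma A.1, applied to each class, gives

$$\mathbb E\Big[1_\Omega\Big(\sum_th_t\xi_t\Big)^2\Big]\le2s\kappa\,b\log(1+b)\le2M^2N\delta^2\Lambda^2 .$$

Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** Part (b) is Lemma A.3 applied to the coordinates of $\Delta_{g,t}$. For (a) and (c), we first derive an expansion under (3) alone.

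*Step 1: decomposition.* Let $D_t=\Theta_t-\bar\Theta=\bar J^{-1}N^{-1}\sum_sJ_s(\Theta_t-\Theta_s)$. Then $\|D_t\|\le Cw$ and $\langle J_tD_t\rangle=0$. Substituting $\tilde X_t=V_t-\Delta_{X,t}$ and using (2),

$$\begin{aligned}\hat J(\hat\Theta-\bar\Theta)={}&\langle V_t\varepsilon_t^\top\rangle+N^{-1/2}\mathcal L-\langle\Delta_{X,t}\varepsilon_t^\top\rangle-\langle\Delta_{X,t}\Delta_{g,t}^\top\rangle+\langle(V_tV_t^\top-J_t)D_t\rangle\\&-\langle(V_t\Delta_{X,t}^\top+\Delta_{X,t}V_t^\top)D_t\rangle+\langle\Delta_{X,t}\Delta_{X,t}^\top D_t\rangle .\end{aligned}$$

*Step 2: the last five terms are $o_p(N^{-1/2})$.* We take them in order.

1. Choose $\delta\to0$ with $\|\Delta_X\|_N=O_p(\delta)$. Under (H) the conditional variances are bounded. Lemma A.1 with $\lambda=s=MN\delta^2$ gives $\langle\Delta_{X,t}\varepsilon_t^\top\rangle=O_p(\delta/\sqrt N)$.
2. This term is at most $\|\Delta_X\|_N\|\Delta_g\|_N$, so (3) applies.
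3. This term is $O_p(w/\sqrt N)$ by short memory, and $w\to0$.
4. Each entry is a finite sum of averages $\langle V_{tj}h_t\rangle$, with $h$ admissible and $\|h\|_N\le Cw\|\Delta_X\|_N$. Lemma A.3 and (3) apply.
5. This term is at most $Cw\|\Delta_X\|_N^2$, so (3) applies.

*Step 3: studentization.* Short memory and $\|\Delta_X\|_N=o_p(1)$ give $\hat J-\bar J=o_p(1)$. Also $N^{-1/2}\|\mathcal L\|\le\|V\|_N\|\Delta_g\|_N=o_p(1)$. Hence $\hat\Theta-\bar\Theta=o_p(1)$, and (2) gives $\|\hat e-\varepsilon\|_N=o_p(1)$.

The variables $\varepsilon_{ti}^2-\Sigma_{t,ii}$ are martingale differences bounded in $L^2$. It follows that

$$N\hat s_{ri}^2=\Sigma_{t_0,ii}[\bar J^{-1}]_{rr}+o_p(1)=v+o_p(1),$$

where $v=\langle\Sigma_{t,ii}\,\omega^\top J_t\omega\rangle$ and $\omega=\bar J^{-1}e_r$ are those of Lemma A.2 with $U_t=V_t$. Therefore

$$z_{ri}=\sqrt{N/v}\,\langle\omega^\top V_t\varepsilon_{ti}\rangle+\frac{\omega^\top\mathcal Le_i}{\sqrt v}+o_p(1)\,(1+\|\mathcal L\|). \tag{A.3}$$

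The first term tends to $\mathcal N(0,1)$ by Lemma A.2. This proves (a), with the recentring following from $\|D_{t_0}\|\le Cw$.

*Step 4: the converse.* Let $\mathcal B=\{t\in\mathcal W:a_t=1\}$ and $Q=\sum_{t\in\mathcal B}\omega^\top J_t\omega$. Then $Q\asymp|\mathcal B|\asymp K$. Define

$$h_t=\lambda\sqrt{Nv}\;Q^{-1}\,\omega^\top V_t\,1\{t\in\mathcal B\},\qquad \hat g_{X,t}=\mathbb E[X_t\mid C_t],\qquad \hat g_{Y,t}=\mathbb E[Y_t\mid C_t]-h_te_i .$$

These fits are admissible because $V_t$ is $\mathcal F_{t-1}$-measurable. They have $\Delta_X=0$, $\Delta_{g,t}=h_te_i$ and $\mathbb E\|h\|_N^2=\lambda^2v/Q=O(1/K)$. So (3) holds.

Further, $\mathbb E\|\mathcal L\|=O(1)$, and short memory on $\mathcal B$ gives

$$\frac{\omega^\top\mathcal Le_i}{\sqrt v}=\frac\lambda Q\sum_{t\in\mathcal B}(\omega^\top V_t)^2\xrightarrow{p}\lambda .$$

Now (A.3) proves (c). ∎

**Proof of Corollary 2.** Take $b=\lceil N^{1/(4\alpha)}\rceil$. The condition on $\alpha$ says that $1/(4\alpha)+2/q<1/2$, and it implies $\alpha>1/2$. Each position in a block occurs at most $K+1$ times in the window, so

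$$\Lambda^2\le N^{2/q}b\log(1+b)+(K+1)\sum_{j\ge1}\gamma(j)^2+N\gamma(b)^2=O(K+\sqrt N).$$

If $K\delta^2\to0$, then $\Lambda\delta\to0$, and Theorem 1(a,b) applies.

Otherwise $K\delta^2\ge c$ along a subsequence. There $K\to\infty$ and $K^{-1/2}=O(\delta)$. Use the fits of Theorem 1(c) with $\lambda=1$ on that subsequence, and exact fits elsewhere. ∎

**Proof of the mixing remark.** For one coordinate, let $\pi=\mathbb E[V_t\mid C_t,\mathcal F_{t-j}]$, so that $\mathbb E|\pi|=\mathbb E[V_t\operatorname{sgn}\pi]$. The same function of $(V_t,C_t)$ and the past has mean zero under the product of their laws, because $\mathbb E[V_t\mid C_t]=0$.

The joint and product laws are within $\beta(j-p)$ in total variation. Hölder's inequality thus gives $\mathbb E|\pi|\le C\beta(j-p)^{1-1/q}$. Interpolating with $\mathbb E|\pi|^q\le C$ gives the stated $L^2$ bound. ∎

### A.3 Proof of Theorem 3

Unrolling the recursion for $Z_t$ gives

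$$Z_t=\sum_{1\le j<m_t}\Psi_{t,j}\varepsilon_{t-j},\qquad \Psi_{t,j}=\Phi(\Theta_{t-1})\cdots\Phi(\Theta_{t-j+1})\,\iota, \tag{A.4}$$

with $\Psi_{t,1}=\iota$. The matrices $\Psi_{t,j}$ are deterministic, and they are bounded because $j<\bar m$. Thus $Z_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E|Z_t|^q\le C$.

**Lemma A.4 (Structure of the restart).** *Assume (M) and (E).*

1. *Both $\Delta_{g,t}$ and $P_t:=\tilde X_t-Z_t$ are $\mathcal F_{t-m_t}$-measurable.*
2. *For large $N$, $\Gamma\succeq cI$ and $\max_t\|\Theta_t-\Theta^\circ\|\le Cw$.*
3. *If $\varepsilon_t\varepsilon_t^\top$ has short memory, so does $Z_tZ_t^\top$. Moreover, (H) implies (H′).*

*Proof.* 1. By (E) and $m_t\le a_t$, the fits and $g_t(C_t)$ are $\mathcal F_{t-m_t}$-measurable. When $m_t=1$, so is $X_t-Z_t=X_t$. Within a segment,

$$X_{t+1}-Z_{t+1}=\Phi(\Theta_t)(X_t-Z_t)+\iota g_t(C_t).$$

The claim follows by induction.

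2\. When $m_t=p+1$, the vector $Z_t$ is the image of $(\varepsilon_{t-1},\dots,\varepsilon_{t-p})$ under a bounded block-triangular matrix with identity diagonal blocks. That matrix has a bounded inverse. The innovations are uncorrelated with covariances at least $cI$, so $\Gamma_t\succeq c'I$.

There are at least $N/\bar m-2$ such times, which gives $\Gamma\succeq cI$. Finally, $\Theta_t-\Theta^\circ=\Gamma^{-1}N^{-1}\sum_s\Gamma_s(\Theta_t-\Theta_s)$.

3\. By (A.4), each entry of $Z_tZ_t^\top$ is a finite combination, with bounded deterministic weights, of entries of $\varepsilon_{t-j}\varepsilon_{t-k}^\top$. For $j=k$ these have short memory by assumption. For $j\ne k$ they are martingale differences in $t$ that are bounded in $L^2$, so they also have short memory.

Under (H), $\varepsilon_t\varepsilon_t^\top-\Sigma_t$ is itself such a martingale difference sequence. This gives the first part of (H′), and Lemma A.2 gives the second. ∎

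By (Q) and $q>4$, we can fix a deterministic $\eta=o(N^{-1/4})$ such that

$$\eta\ge w+N^{1/q-1/2}\sqrt{\log N},\qquad \|\rho\|_N=O_p(\eta).$$

**Lemma A.5 (Directions chosen from the data).** *Let $x_t$ have fixed dimension and satisfy $\|x\|_N=O_p(N^C)$. If $x_t$ is $\mathcal F_{t-1}$-measurable, then, simultaneously for all conformable matrices $G$,*

$$\|\langle Gx_t\varepsilon_t^\top\rangle\|\le\big(\|Gx\|_N+\|G\|/\sqrt N\big)\,O_p(\eta).$$

*If $x_t$ is $\mathcal F_{t-m_t}$-measurable, the same bound holds with $Z_t$ in place of $\varepsilon_t$.*

Because the bound is simultaneous, $G$ may depend on the whole sample.

*Proof.* Put $A=I+\sum_tx_tx_t^\top$ and $S=\sum_tx_t\varepsilon_t^\top$. Apply Lemma A.1 to each column of $S$, with $\lambda=1$, $\kappa=MN^{2/q}$ and $s$ a polynomial in $N$. This gives

$$\|A^{-1/2}S\|=O_p\big(N^{1/q}\sqrt{\log N}\big)=O_p(\sqrt N\eta).$$

The first claim follows from $\|GS\|\le\|GA^{1/2}\|\,\|A^{-1/2}S\|$ and $\|GA^{1/2}\|^2=\|G\|^2+N\|Gx\|_N^2$.

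For the second claim, use (A.4). For fixed $j$, the vectors $1\{j<m_t\}\Psi_{t,j}\varepsilon_{t-j}$ are martingale differences for $(\mathcal F_{t-j})_t$. The weights $1\{j<m_t\}x_t$ are $\mathcal F_{t-j-1}$-measurable. Repeat the argument and sum over $j<\bar m$. ∎

**Proof of Theorem 3.** Put $H=\hat\Theta-\Theta_{t_0}$ and $\tilde\Gamma=\langle Z_tZ_t^\top\rangle$. By Lemma A.4, $\tilde\Gamma-\Gamma=o_p(1)$. By (2),

$$\hat e_t=\varepsilon_t+u_t,\qquad u_t:=\rho_t-H^\top\tilde X_t .$$

*Step 1: the lags are not collinear.* For a unit vector $x$, put $y=\|x^\top P\|_N$. Expand $\tilde X_t=Z_t+P_t$ and apply Lemma A.5 to the cross term. Uniformly in $x$,

$$x^\top\hat Jx\ge\lambda_{\min}(\tilde\Gamma)+y^2-(y+N^{-1/2})O_p(\eta)\ge\lambda_{\min}(\tilde\Gamma)-O_p(\eta^2).$$

So $\hat J\succeq cI$ with probability tending to one. We work on this event.

*Step 2: the pilot is accurate.* Now put $y=\|H^\top\tilde X\|_N$. Step 1 gives $\|H\|\le Cy$. The normal equations $\langle\tilde X_t\hat e_t^\top\rangle=0$, Lemma A.5 and Cauchy–Schwarz give

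$$y^2=\operatorname{tr}\langle H^\top\tilde X_t(\varepsilon_t+\rho_t)^\top\rangle\le y\,O_p(\eta).$$

Hence $y$, $\|H\|$ and $\|u\|_N$ are all $O_p(\eta)$.

*Step 3: the restarted lags are accurate.* With $\hat\Psi_j=\Phi(\hat\Theta)^{j-1}\iota$,

$$\hat Z_t-Z_t=\sum_{1\le j<m_t}\big[\hat\Psi_ju_{t-j}+(\hat\Psi_j-\Psi_{t,j})\varepsilon_{t-j}\big].$$

The matrix products have bounded length, so $\max_{t,j}\|\hat\Psi_j-\Psi_{t,j}\|=O_p(\|H\|+w)=O_p(\eta)$. Thus $\|\hat Z-Z\|_N=O_p(\eta)$ and $\hat\Gamma-\tilde\Gamma=O_p(\eta)$.

*Step 4: estimating $Z_t$ has a second-order effect.* We have

$$\hat Z_t=\sum_{1\le j<m_t}\hat\Psi_j(\tilde Y_{t-j}-\hat\Theta^\top\tilde X_{t-j}).$$

So $\hat Z_t-Z_t=Gx_t$, where $x_t$ stacks $Z_t$ and the vectors $1\{j<m_t\}(\tilde Y_{t-j},\tilde X_{t-j})$ for $1\le j<\bar m$. The matrix $G=O_p(1)$ does not depend on $t$.

The vector $x_t$ is $\mathcal F_{t-1}$-measurable, and $\|x\|_N$ grows at most polynomially by (2) and (Q). Lemma A.5 gives $\langle(\hat Z_t-Z_t)\varepsilon_t^\top\rangle=O_p(\eta^2)$. Cauchy–Schwarz gives the same bound with $u_t$ in place of $\varepsilon_t$. Therefore

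$$\langle\hat Z_t\hat e_t^\top\rangle=\langle Z_t\varepsilon_t^\top\rangle+\langle Z_tu_t^\top\rangle+O_p(\eta^2). \tag{A.5}$$

*Step 5: the learner cannot leak into $Z_t$.* Write $u_t=(\Theta_t-\hat\Theta)^\top Z_t+u_t^0$, where

$$u_t^0=\rho_t^0-H^\top P_t,\qquad \rho_t^0=\Delta_{g,t}+(\Theta_t-\Theta_{t_0})^\top P_t .$$

By Step 2, $\|u^0\|_N\le\|u\|_N+(w+\|H\|)\|Z\|_N=O_p(\eta)$. By Lemma A.4, $x_t=(\rho_t^0,P_t)$ is $\mathcal F_{t-m_t}$-measurable, and it has polynomial growth. Lemma A.5 with $G=(I,-H^\top)$ gives $\langle Z_tu_t^{0\top}\rangle=O_p(\eta^2)$.

Since $\langle\Gamma_t(\Theta_t-\Theta^\circ)\rangle=0$, short memory gives $\langle Z_tZ_t^\top(\Theta_t-\Theta^\circ)\rangle=O_p(w/\sqrt N)=O_p(\eta^2)$. Hence

$$\langle Z_tu_t^\top\rangle=\tilde\Gamma(\Theta^\circ-\hat\Theta)+O_p(\eta^2). \tag{A.6}$$

*Step 6: assembly.* By the definition of $\check\Theta$, (A.5) and (A.6),

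$$\hat\Gamma(\check\Theta-\Theta^\circ)=\langle Z_t\varepsilon_t^\top\rangle+(\hat\Gamma-\tilde\Gamma)(\hat\Theta-\Theta^\circ)+O_p(\eta^2)=\langle Z_t\varepsilon_t^\top\rangle+o_p(N^{-1/2}).$$

Also $\hat\Gamma-\Gamma=o_p(1)$ and $\langle Z_t\varepsilon_t^\top\rangle=O_p(N^{-1/2})$. Lemma A.2 with $U_t=Z_t$ now gives $\sqrt{N/v}\,(\check\Theta_{ri}-\Theta^\circ_{ri})\xrightarrow{d}\mathcal N(0,1)$.

*Step 7: standard errors.* Since $\max_t|u_t|\le\sqrt N\|u\|_N$,

$$\begin{aligned}\|\hat Z\hat e_i-Z\varepsilon_i\|_N&\le\|\hat Z-Z\|_N\big(\max_t|\varepsilon_t|+\max_t|u_t|\big)+\|u\|_N\max_t|Z_t|\\&=O_p(\eta N^{1/q}+\sqrt N\eta^2)=o_p(1).\end{aligned}$$

Together with (H′), this gives $N\check s_{ri}^2-v=o_p(1)$. Slutsky's lemma proves the limit, and Lemma A.4(2) gives the recentring. ∎

### A.4 Proof of Corollary 4

*Step 1: the learner.* Put $D=dp$, and divide $[0,1]^D$ into a regular grid of order $N^{D/(2\nu+D)}$ cubes. Let $\phi\in\mathbb R^k$ list, cube by cube, the centred monomials of degree less than $\nu$, each multiplied by the indicator of its cube. Then $k\asymp N^{D/(2\nu+D)}$ and $|\phi|\le C$. By Taylor's theorem, each coordinate of $g_{t_0}$ is uniformly within $Ck^{-\nu/D}$ of some $\vartheta^\top\phi$ with $|\vartheta|^2\le Ck$.

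Write $\phi_t=\phi(C_t)$ and $\mathcal I_t=\{s\in\mathcal W:s<t,\ s\equiv t\bmod\ell\}$. For a scalar sequence $y$, define

$$(\mathcal Sy)_t=\phi_t^\top A_t^{-1}\sum_{s\in\mathcal I_t}\phi_sy_s,\qquad A_t=I+\phi_t\phi_t^\top+\sum_{s\in\mathcal I_t}\phi_s\phi_s^\top .$$

Set $\hat g_Y=\mathcal SY$ and $\hat g_X=\mathcal SX$, coordinate by coordinate. These fits are admissible, because $s\le t-\ell\le t-a_t$ for $s\in\mathcal I_t$. Also $|(\mathcal SX)_t|\le CN\|X\|_N$, so $\|\tilde X\|_N$ grows at most polynomially.

*Step 2: accuracy.* Put $f_t=g_t(C_t)+(\Theta_t-\Theta_{t_0})^\top X_t$. By linearity, $\rho=(f-\mathcal Sf)-\mathcal S\varepsilon$.

On each residue class, $\mathcal S$ is the Vovk–Azoury–Warmuth forecaster. For every scalar sequence $y$ and every $\vartheta$, it satisfies

$$\sum_t\big(y_t-(\mathcal Sy)_t\big)^2\le\sum_t(y_t-\vartheta^\top\phi_t)^2+|\vartheta|^2+\max_ty_t^2\cdot\log\det\Big(I+\sum_t\phi_t\phi_t^\top\Big),$$

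where the sums run over the class (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8).

Under either alternative in the corollary, $w\|X\|_N=O_p(N/T)$ and $w\max_t|X_t|=O_p(1)$. The second bound uses $N/T=o(N^{-1/4})$. Thus $\max_t|f_t|=O_p(1)$, and the inequality applied to the coordinates of $f$ gives

$$\|f-\mathcal Sf\|_N^2=O_p\big(k^{-2\nu/D}+(N/T)^2+k\log N/N\big).$$

The weights in $\mathcal S$ are $\mathcal F_0$-measurable. By (M) and (H), $\mathbb E[|(\mathcal S\varepsilon)_t|^2\mid\mathcal F_0]\le C\phi_t^\top A_t^{-1}\phi_t$. Summing by (A.1) gives $\mathbb E\|\mathcal S\varepsilon\|_N^2\le Ck\log N/N$.

Every term is $o_p(N^{-1/2})$, because $\nu>D/2$ and $N=o(T^{4/5})$. This proves (Q). Conditions (E) and (H′) also hold, so Theorem 3 applies.

*Step 3: the target.* By (A.4) and the Lipschitz conditions, $\Gamma_t=\Gamma^*_{m_t}+O(N/T)$, where $\Gamma_m^*$ is computed with the constant parameters $\Theta_{t_0}$ and $\Sigma_{t_0}$. Put $D_t'=\Theta_t-\langle\Theta_t\rangle$ and $B_m=N^{-1}\sum_{t:m_t=m}D_t'$.

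Each full segment contributes $O(1/(NT))$ to a difference $B_m-B_{m'}$, and the two end segments contribute $O(1/T)$. The $B_m$ sum to zero, so each is $O(1/T)$. Consequently,

$$\Gamma\big(\Theta^\circ-\langle\Theta_t\rangle\big)=\langle\Gamma_tD_t'\rangle=\sum_{m\le\ell}\Gamma_m^*B_m+O\big((N/T)^2\big)=o(N^{-1/2}).\qquad∎$$

### A.5 Proof of Theorem 5

**Part (a).** Take $n=1$, $W=0$ and $g=0$. In the first model, $Y_t=\varepsilon_t$ and both fits are zero. In the second,

$$Y_t=\delta Y_{t-p}+\varepsilon_t,\qquad \hat g_{Y,t}=\delta Y_{t-p},\qquad \hat g_{X,t}=\delta X_{t-p}.$$

These fits are admissible because $a_t\le\ell\le p$, and their errors are $O_p(\delta)$. In both models, $(\tilde Y_t,\tilde X_t)=(\varepsilon_t,\varepsilon_{t-1},\dots,\varepsilon_{t-p})$. ∎

**Part (b).** Take $W=0$ and $g=0$, and write $\Phi_h=\Phi(\Theta_h)$. Under $\Theta_h$, put $R_t=\Theta_h^\top Z_t+\varepsilon_t$. Then $Z_t$ stacks the last $p$ values of $R$, with zeros in place of those outside the current block. The $K$ blocks of $R$ are i.i.d. copies of a Gaussian VAR started at zero.

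*Step 1: fits that reveal only $R$.* Let $t_k$ be the first time of block $k$, and let $\zeta_k$ stack the last $p$ values of $R$ in that block, most recent first. Then $X_{t_{k+1}}=\Phi_h^\ell X_{t_k}+\zeta_k$.

Define $S_1=0$ and $S_{k+1}=\Phi_0^\ell S_k+\zeta_k$. For $t$ in block $k$, set

$$\hat g_{X,t}=\Phi_h^{a_t-1}X_{t_k}-\Phi_0^{a_t-1}S_k,\qquad \hat g_{Y,t}=\Theta_h^\top\Phi_h^{a_t-1}X_{t_k}-\Theta_0^\top\Phi_0^{a_t-1}S_k .$$

These fits are admissible. Since $X_t=Z_t+\Phi_h^{a_t-1}X_{t_k}$, the residuals are

$$\tilde X_t=Z_t+\Phi_0^{a_t-1}S_k,\qquad \tilde Y_t=R_t+\Theta_0^\top\Phi_0^{a_t-1}S_k .$$

They are a function of $R$, and this function does not depend on $h$.

*Step 2: the fits are accurate.* We have

$$X_{t_{k+1}}-S_{k+1}=\Phi_0^\ell(X_{t_k}-S_k)+(\Phi_h^\ell-\Phi_0^\ell)X_{t_k}.$$

Stability of $\Theta_0$ bounds the $L^2$ norm of $X_{t_k}-S_k$ by $C_h(\varrho^k+N^{-1/2})$ for some $\varrho<1$. The true nuisance functions are zero, so $\|\Delta_X\|_N+\|\Delta_Y\|_N=O_p(N^{-1/2})$.

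*Step 3: the information bound.* One block of $R$ follows a smooth, nondegenerate Gaussian family. Its score is $\sum_tZ_t\varepsilon_t^\top\Sigma^{-1}$, so its Fisher information for $\operatorname{vec}\Theta$ is $\Sigma^{-1}\otimes\ell\Gamma$. This is nonsingular by Lemma A.4(2).

By Step 1, a second stage with the stated property is a regular estimator in this i.i.d. model. The convolution theorem (van der Vaart, 1998, Theorem 8.8) states that, in a model differentiable in quadratic mean, the limit law of a regular estimator has the centred normal law with the inverse-information variance as a convolution factor. Since $N=K\ell$, that variance is $\Sigma_{ii}[\Gamma^{-1}]_{rr}$ on the $\sqrt N$ scale.

Step 6 in the proof of Theorem 3 shows that $\check\Theta_{ri}$ attains this law for every $h$. ∎

**Part (c).** Take $n=p=1$, $W=0$ and $\theta=\delta^2$. Let $\mathbb P$ be the law of the stationary AR(1) with coefficient $\theta$, unit innovation variance and $g=0$.

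Since $|1-\theta e^{ix}|^{-2}\ge(1+\theta)^{-2}$, its covariance matrix dominates $(1+\theta)^{-2}I$. So $Y$ has the law of $\mu+\varepsilon'$, where $\varepsilon'$ is i.i.d. $\mathcal N(0,(1+\theta)^{-2})$ and $\mu$ is an independent centred Gaussian vector with

$$\mathbb E\mu_t^2=(1-\theta^2)^{-1}-(1+\theta)^{-2}=O(\delta^2).$$

Given $\mu$, the law $\mathbb P_\mu$ is a model of the form (1) with coefficient $0$ and $g_t=\mu_t$. With zero fits, $\Delta_{g,t}=\mu_t$. For a large enough $C$, with probability at least $1/2$ the sum of $\mu_t^2$ over the window and the preceding time is at most $CN\delta^2$. Every such $\mu$ gives a model in the stated class.

An estimator with error $o_p(\theta)$ under $\mathbb P$ has $\mathbb P(\hat\theta\le\theta/2)\to0$. Since $\mathbb P$ is a mixture of the $\mathbb P_\mu$, some $\mu$ as above satisfies $\mathbb P_\mu(\hat\theta\le\theta/2)\le2\,\mathbb P(\hat\theta\le\theta/2)$. Along these models, the error exceeds $\theta/2$ with probability tending to one. ∎

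**Part (d).** Take $n=d=p=1$. Let $\varsigma$ be a fair sign, independent of the standard normal innovations and of $Y_1\sim\mathcal N(0,(1-\delta^2)^{-1})$. Put $W_t=\varsigma Y_t$, and consider the two models

$$Y_t=\delta Y_{t-1}+\varepsilon_t\qquad\text{and}\qquad Y_t=\delta W_{t-1}+\varepsilon_t .$$

Their lag coefficients are $\delta$ and $0$. Given $\varsigma$, each is a stationary Gaussian AR(1) with coefficient $\pm\delta$.

So $Y_t$ is symmetric and independent of $\varsigma$, which gives $\mathbb E[Y_t\mid W_t]=0$ and $V_t=Y_{t-1}$. The lag-$j$ autocovariance of $V_t^2$ is $2\delta^{2j}/(1-\delta^2)^2$, which is summable uniformly for small $\delta$. Moments of every fixed order are bounded. Zero fits have $\Delta_X=0$ and $\|\Delta_Y\|_N=O_p(\delta)$.

On the event $\{\varsigma=1\}$, which has probability $1/2$, the two models generate identical data. Every estimate is at least $\delta/2$ from one of the two coefficients. The two error probabilities therefore sum to at least $1/2$. ∎
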